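# THE LOCAL QUADRATIC APPROXIMATION FINDS THE ORACLE ESTIMATOR IN SPARSE VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The group SCAD criterion for varying coefficient models is commonly minimized by the local quadratic approximation, a sequence of ridge regressions. Noh and Park (2010) left open whether this algorithm finds the local minimizer that has the oracle property. We answer the question under a restricted eigenvalue condition that allows far more covariates than observations. For almost every response whose norm is below an explicit level, the unmodified algorithm converges from a ridge start to the oracle estimator. That level is sharp in its exponent: above it, the algorithm can select every irrelevant covariate and no relevant one. Lowering the regularization parameter in stages removes the restriction. With the perturbation of Hunter and Li, the exact oracle estimator is obtained after a polylogarithmic number of ridge regressions. No relation is needed between the concavity of the penalty and the curvature of the loss.

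*Key words and phrases:* Group SCAD, iteratively reweighted least squares, local quadratic approximation, longitudinal data, oracle property, varying coefficient.

## 1. Introduction

In a longitudinal study, a response $Y_i(t)$ and covariates $\mathbf X_i(t)\in\mathbb R^L$ are recorded on $n$ independent subjects at times $t_{ij}$, $j=1,\ldots,n_i$, in a compact interval $\mathcal T$. The varying coefficient model for such data is

$$Y_i(t_{ij})=\mathbf X_i(t_{ij})^\top\boldsymbol\beta(t_{ij})+\epsilon_i(t_{ij}).\tag{1.1}$$

We suppose that only $s$ of the functions $\beta_l$ are nonzero. The oracle estimator is the least squares fit that uses only the corresponding covariates.

Wang, Li and Huang (2008) showed that the group SCAD (gSCAD) criterion has a local minimizer with the oracle property. They computed their estimator by the local quadratic approximation (LQA) of Fan and Li (2001). Noh and Park (2010) pointed out that nothing was known to connect the output of the algorithm with that minimizer. Following Zou and Li (2008), they replaced LQA by a local linear approximation.

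Later guarantees have also been obtained for other algorithms. Fan, Xue and Zou (2014) treated the local linear approximation, which from a lasso start needs signals of order $(s\log L/n)^{1/2}$ in their analysis. Wang, Liu and Zhang (2014) and Loh and Wainwright (2017) treated gradient methods, assuming that the curvature of the loss dominates the concavity of the penalty. For (1.1) with large $L$, Wei, Huang and Li (2011), Klopp and Pensky (2015), and Law and Ritov (2021) used convex criteria. For LQA itself, Hunter and Li (2005) introduced a perturbation and showed that limit points are stationary, which does not identify them.

LQA is a form of iteratively reweighted least squares. For noiseless sparse recovery, Daubechies et al. (2010) proved global convergence of such a method with the $\ell_1$ penalty, and local convergence with nonconvex penalties. Kümmerle, Mayrink Verdun and Stöger (2021), Peng, Kümmerle and Vidal (2022), and Kümmerle, Masak and Stöger (2026) obtained global linear rates. Those rates concern convex objectives with an adaptively decreasing smoothing parameter, and they deteriorate polynomially with the dimension. Peng, Kümmerle and Vidal noted the absence of a global linear rate for fixed smoothing. Without smoothing, a coefficient that hits zero is lost permanently, and this can defeat the algorithm even in convex problems (Straszak and Vishnoi (2016)).

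Here we determine when LQA finds the oracle estimator. Two arguments deal with the loss of coefficients. For the unmodified algorithm, an algebraic argument shows that, for almost every response, no coefficient block ever vanishes. For the perturbed algorithm, a block with a large gradient halves its weight at each step. The gradient therefore cannot stay large for long, and it can change only if the criterion decreases.

Section 2 describes the algorithms, and Section 3 gives the main results. Section 4 treats other loss functions. The proofs are in Section 5.

## 2. LQA for the gSCAD Procedure

We approximate $\beta_l$ in a $K_l$-dimensional space $\mathbb G_l$ of bounded functions, with an $L_2$-orthonormal basis $B_l=(B_{l1},\ldots,B_{lK_l})^\top$. The $L_2$-norm of $B_l^\top\gamma_l$ is then the Euclidean norm $\|\gamma_l\|$.

Let $y$ have entries $\{2/(nn_i)\}^{1/2}Y_i(t_{ij})$, and let $U_l$ have rows $\{2/(nn_i)\}^{1/2}X_{il}(t_{ij})B_l(t_{ij})^\top$. With $U=(U_1,\ldots,U_L)$, the gSCAD criterion is

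$$\ell(\gamma)+\sum_{l=1}^Lp_\lambda(\|\gamma_l\|),\qquad \ell(\gamma)=\tfrac12\|y-U\gamma\|^2.\tag{2.1}$$

Here $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, where $a>2$ is arbitrary. We write $\|v\|_1=\sum_l\|v_l\|$ and use the operator norm for matrices. Ordinary SCAD regression is the case $K_l\equiv1$.

### 2.1. The iteration

For $\delta\ge0$, put $w(t)=p'_\lambda(t)/(t+\delta\lambda)$ and $w_l^k=w(\|\gamma_l^k\|)$. One step of LQA is

$$\gamma^{k+1}\in\mathop{\rm argmin}_\gamma\Big\{\ell(\gamma)+\frac12\sum_{l=1}^Lw_l^k\|\gamma_l\|^2\Big\}.\tag{2.2}$$

The *original* algorithm of Fan and Li has $\delta=0$, and a block that is zero stays zero. It may be run with a *cut-off* $\delta_0>0$, which sets each block of norm at most $\delta_0$ to zero.

The *perturbed* algorithm of Hunter and Li has $\delta>0$. Its output $\hat\gamma^k$ is obtained by taking one more step from $\gamma^k$, with the blocks of norm at most $\delta\lambda$ held at zero.

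### 2.2. Initial value and regularization path

The *ridge start* is $\gamma^0=(U^\top U+\mu I)^{-1}U^\top y$, for any fixed $\mu\ge L$.

The *path version* begins at the ridge start and runs (2.2) successively at $\lambda_j=2^{J-j}\lambda$, $j=0,\ldots,J$. Here $J\ge0$ is the least integer for which $\lambda_0\ge\|y\|$. Each stage starts from the last iterate of the preceding stage, as in Wang, Liu and Zhang (2014).

If $\delta>0$, each stage $j<J$ has a prescribed length $\tau$. If $\delta=0$, it ends after the first step at which the criterion decreases by at most $\lambda_j^2$ and $\max_l\|U_l^\top(y-U\gamma^{k+1})\|\le2\lambda_j$.

## 3. Oracle Property

We first treat an arbitrary matrix $U$. Let $S$ be a set of $s\ge1$ indices, and let $\gamma^o$ be the least squares estimator supported on $S$. Fix $\phi\ge1$, $0<\kappa\le1/4$, and $m\in(0,\infty]$. We use the following conditions.

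(B1) $\|U_S\|^2\le\phi$, and $\|U_l\|^2\le\phi$ for all $l$.

(B2) $\|Uv\|^2/4\ge\kappa\|v\|^2-\|v\|_1^2/m$ for all $v$.

(B3) $\|\nabla_l\ell(\gamma^o)\|\le c\lambda$ for all $l\notin S$.

(B4) $\|\gamma^o_l\|\ge b\lambda$ for all $l\in S$.

Theorems 3.1 and 3.3 hold for suitable positive constants $b,c,C,C_0$ that depend only on $a,\kappa,\phi$.

Condition (B2) is the usual restricted eigenvalue condition, and $m$ is roughly the number of blocks that can be fitted stably together. Conditions (B3) and (B4) place $\lambda$ above the noise and the signals above $\lambda$, with no factor depending on $s$.

We measure the distance from the oracle estimator by

$$\mathcal E(\gamma)=\tfrac12\|U(\gamma-\gamma^o)\|^2+\lambda\sum_{l\notin S}\min(\|\gamma_l\|,\lambda).$$

When $\lambda$ is held fixed, the condition on the initial value is

$$\mathcal E(\gamma^0)+s\lambda^2\le cm\lambda^2.\tag{3.1}$$

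This is vacuous if $m=\infty$, that is, if the full Gram matrix has its eigenvalues bounded below.

The ridge start satisfies $\|U\gamma^0\|\le\|y\|$ and $\|\gamma^0\|_1\le(L/\mu)^{1/2}\|y\|\le\|y\|$. Hence

$$\mathcal E(\gamma^0)\le3\|y\|^2+\lambda^2,\tag{3.2}$$

and (3.1) holds when $\|y\|^2+s\lambda^2$ is a small multiple of $m\lambda^2$.

**Theorem 3.1.** *Let $\delta=0$ and $\gamma^0=\Gamma y$, where $\Gamma$ is a fixed matrix none of whose $L$ row blocks is zero. There is a Lebesgue null set, depending only on $U,\Gamma,a,\lambda$, such that the following hold for every $y$ outside it for which (B1)–(B4) hold.*

(a) *Under (3.1), $\gamma^k\to\gamma^o$.*

(b) *If $m\ge C_0s$ and $\gamma^0$ is the ridge start, every stage $j<J$ of the path version ends, and the last stage converges to $\gamma^o$.*

(c) *In either case, with any sufficiently small cut-off, the algorithm reaches $\gamma^o$ in finitely many steps.*

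Part (a) covers both the ridge and the least squares starts. With a ridge start it requires that the signal not be too *strong*. The next theorem shows that this restriction is real, and that its exponent cannot be improved under (B1)–(B4).

**Theorem 3.2.** *For each $\varepsilon\in(0,1)$ there is an $s$ such that, for all large integers $m$, there are $U$ and $y$ with the following properties.*

(a) *$K_l\equiv1$, $L=s+m$, and $\|y\|^2=m^{1+\varepsilon}\lambda^2$. Conditions (B1)–(B4) hold with $\phi=3/2$ and $\kappa=1/16$.*

(b) *For every $\mu\ge L$ and $0\le\delta\le1/L$, the iteration (2.2) from the ridge start reaches a fixed point whose support is the complement of $S$.*

*For each such $\mu$ and $\delta$, convergence to the oracle estimator fails on a neighborhood of $y$.*

Theorem 3.1 bounds neither the number of steps nor the admissible cut-off. For the perturbed algorithm we obtain explicit bounds. Put $T=\lceil\log_2(1/\delta)\rceil$, and let $s_\lambda$ be the number of $l\in S$ with $\|\gamma^o_l\|<b\lambda$.

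**Theorem 3.3.** *Assume (B1)–(B3), and let $0<\delta\le c/L$.*

(a) *For every initial value satisfying (3.1) and every $k$,*
$$\frac\kappa2\|\gamma^k-\gamma^o\|^2\le\mathcal E(\gamma^k)\le Ce^{-k/(CT^2)}\mathcal E(\gamma^0)+C(s_\lambda+L\delta)\lambda^2.$$

(b) *If (3.1) and (B4) hold, then $\hat\gamma^k=\gamma^o$ for all $k\ge CT^2\log\{2+\mathcal E(\gamma^0)/\lambda^2\}$.*

(c) *If (B4) holds, $m\ge C_0s$, and $\tau\ge CT^2$, the path version has $\hat\gamma^k=\gamma^o$ for all $k\ge J\tau+CT^2\log(2s)$.*

Thus $\delta$ needs no statistical tuning. All values up to $c/L$ give the same estimator, and $\delta$ enters the cost only through $\log^2(1/\delta)$.

We now return to Model (1.1), with $S=\{l:\beta_l\ne0\}$. The $n_i$ are arbitrary and deterministic, and $L$ and $s$ may grow with $n$. The constants in the following assumptions do not depend on $n$.

(A1) The processes $(\mathbf X_i,\epsilon_i)$ are i.i.d. The $t_{ij}$ are i.i.d., independent of the processes, with a density bounded away from $0$ and $\infty$.

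(A2) The eigenvalues of $E\{\mathbf X(t)\mathbf X(t)^\top\}$ are bounded away from $0$ and $\infty$, uniformly in $t$.

(A3) $|X_l(t)|\le M$ and $\|\beta_l\|\le M$ for all $l$ and $t$.

(A4) The process $\epsilon$ has mean zero and is independent of $\mathbf X$, and $E\exp\{\epsilon(t)^2/M^2\}\le2$ for all $t$.

Let $K=\max_lK_l$, and define

$$\rho=\max_l\inf_{g\in\mathbb G_l}\|\beta_l-g\|_\infty,\qquad A=\max_l\sup_{0\ne g\in\mathbb G_l}\frac{\|g\|_\infty}{\|g\|},$$

$$r=\Big\{\frac{K+\log(nL)}n\Big\}^{1/2},\qquad\omega=\frac{A^2\log^3n\,\log(nL)}n.$$

**Theorem 3.4.** *Assume (A1)–(A4), $s\omega\to0$, and $s^{1/2}\rho/\lambda\to0$. Suppose that $\lambda\ge Cr$ and $\min_{l\in S}\|\beta_l\|\ge C\lambda$ for a sufficiently large constant $C$. Then the following hold with probability tending to one.*

(a) *The perturbed path version, with $\delta=1/(nL)$ and $\tau=\lceil CT^2\rceil$, returns $\gamma^o$ after $O\{\log^2(nL)\log n\}$ steps.*

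(b) *If the vector of errors has a Lebesgue density given the observation times, the original path version converges to $\gamma^o$.*

(c) *If also $(1+\sum_l\|\beta_l\|^2)\omega/\lambda^2\to0$, both statements hold at fixed $\lambda$ from the ridge start.*

*The estimators $\hat\beta_l=B_l^\top\gamma^o_l$ are nonzero exactly for $l\in S$ with probability tending to one, and*
$$\sum_l\|\hat\beta_l-\beta_l\|^2=O_p\{s(K/n+\rho^2)\}.$$

For cubic splines and coefficients with bounded second derivatives, $A^2=O(K)$ and $\rho=O(K^{-2})$. With $K\asymp n^{1/5}$, the total squared error is $O_p(sn^{-4/5})$. If $L$ is polynomial in $n$, the theorem allows $s=o(n^{4/5}/\log^4n)$. If in addition the relevant functions are fixed, part (c) applies whenever $\lambda\to0$ and $\lambda n^{2/5}/\log^2n\to\infty$. Up to the logarithm, this is the range that Noh and Park (2010) used for fixed $L$.

## 4. Extensions

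Fan and Li proposed LQA for general likelihoods. Let $\ell$ in (2.2) now be any differentiable convex function, and let $\gamma^o$ minimize it among vectors supported on $S$. Write

$$d(\gamma,\gamma')=\ell(\gamma)-\ell(\gamma')-\nabla\ell(\gamma')^\top(\gamma-\gamma').$$

Replace the first term of $\mathcal E(\gamma)$ by $d(\gamma,\gamma^o)$, and replace (B2) by the following.

(B2′) For all $\gamma$ and $u$, $d(\gamma+u,\gamma)\le\|Uu\|^2/2$. Whenever $\max(\lambda\|v\|_1,\|v\|^2)\le m\lambda^2$,
$$d(\gamma^o+v,\gamma^o)\ge\kappa(\|v\|^2+\|Uv\|^2)-\|v\|_1^2/m.$$

For least squares, $\mathcal E$ is unchanged and (B2) implies (B2′).

**Theorem 4.1.** *Under (B1), (B2′), (B3), (3.1), and $0<\delta\le c/L$, every step (2.2) has a solution, and parts (a) and (b) of Theorem 3.3 hold.*

Only local curvature is required. Consider the varying coefficient logistic model described by Noh and Park (2010), and suppose that the oracle linear predictor is bounded at the observations. Since $|\sum_lX_l(t)B_l(t)^\top v_l|\le MA\|v\|_1$, the logistic variances are bounded below on the region in (B2′) when $m\lambda A\le1$. Then (B2) implies (B2′) with a smaller $\kappa$.

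The proof of Theorem 3.1 uses the algebraic form of least squares, and we do not claim that theorem for other losses.

## 5. Proofs

The four lemmas below are proved under (B1), (B2′), (B3), (3.1), and $0\le\delta\le c/L$. When $\delta=0$, they concern steps taken from iterates with no zero block. The value of $C$ may change from line to line. The choices of $b$ and $C$ remain valid when $c$ is decreased, and $C_0$ is chosen last.

Put $\psi(t)=\int_0^tuw(u)\,du$. This function is nondecreasing and is constant on $[a\lambda,\infty)$. Also

$$0\le\psi(t)\le a\lambda\min(t,\lambda),\qquad 2\psi(t)\ge t^2w(t)\ge\lambda t-\delta\lambda^2\quad(0<t\le\lambda),\tag{5.1}$$

where the first bound holds for all $t$. Define

$$F(\gamma)=\ell(\gamma)+\sum_l\psi(\|\gamma_l\|),\qquad G=F-F(\gamma^o),$$

$$\nu=(s_\lambda+L\delta)\lambda^2,\qquad E_*=\kappa m\lambda^2/8.$$

For small $c$ we have $\nu\le2s\lambda^2$ and $s\lambda^2\le E_*$.

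For a given $\gamma$, write $v=\gamma-\gamma^o$, $H=d(\gamma,\gamma^o)$, and $Q=\mathcal E-H$. Let $Q_0$ be the part of $Q$ due to blocks with $\|v_l\|\le\lambda$. Let

$$V=\{l\in S:\|\gamma_l\|<a\lambda\text{ or }\|\gamma_l^o\|<b\lambda\}.$$

Taking $b\ge2a$ gives

$$\lambda^2|V|\le s_\lambda\lambda^2+4\|v\|^2/b^2.\tag{5.2}$$

This counting device comes from Zhang (2010). The first lemma is in the spirit of the analysis of sparse local solutions by Zhang and Zhang (2012).

**Lemma 5.1.** *If $\mathcal E(\gamma)\le E_*$, then*

$$\|v\|^2+\|Uv\|^2\le\frac2\kappa(H+Q_0),\qquad\mathcal E\le\frac3\kappa(H+Q_0),\qquad|\nabla\ell(\gamma^o)^\top v|\le\frac{3c}\kappa\mathcal E,\tag{5.3}$$

$$\mathcal E/4-a\nu\le G\le(a+1)\mathcal E+a\nu.\tag{5.4}$$

**Proof.** The first inequality is immediate if $m=\infty$. Otherwise, at most $s+Q/\lambda^2\le\kappa m/4$ blocks are in $S$ or have norm above $\lambda$. Therefore

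$$\|v\|_1\le(\kappa m/4)^{1/2}\|v\|+Q_0/\lambda,\qquad\|v\|_1^2/m\le\kappa\|v\|^2/2+Q_0.$$

If $v$ is in the region of (B2′), the first inequality follows. It then gives $\|v\|^2\le m\lambda^2/4$ and $\|v\|_1\le3m\lambda/8$, so $v$ is interior to that region. If $v$ were outside, we could shrink it to the boundary without increasing $\mathcal E$, a contradiction.

The rest of (5.3) follows from (B3), $\nabla_S\ell(\gamma^o)=0$, and
$$Q\le\lambda\sum_{l\notin S}\|v_l\|\le Q_0+\|v\|^2.$$

Finally,
$$G=H+\nabla\ell(\gamma^o)^\top v+\sum_{l\notin S}\psi(\|v_l\|)+\sum_{l\in V}\{\psi(\|\gamma_l\|)-\psi(\|\gamma^o_l\|)\}.$$
By (5.1), the first sum lies between $(Q-L\delta\lambda^2)/2$ and $aQ$. By (5.2), the second is at most $as_\lambda\lambda^2+8a\mathcal E/(\kappa b^2)$ in absolute value. Choosing $3c/\kappa+8a/(\kappa b^2)\le1/4$ proves (5.4). ∎

Bound $\ell(\gamma+u)$ below by its tangent at $\gamma'$ and above by (B2′), and then rescale $u$. This gives the standard inequality

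$$|\{\nabla\ell(\gamma)-\nabla\ell(\gamma')\}^\top u|\le\{2d(\gamma,\gamma')\}^{1/2}\|Uu\|.\tag{5.5}$$

Write $\mathcal E_k=\mathcal E(\gamma^k)$, $G_k=G(\gamma^k)$, and

$$D_k=G_k-G_{k+1},\qquad\Delta^k=\gamma^{k+1}-\gamma^k,\qquad h^k=-\nabla\ell(\gamma^k).$$

The normal equations of (2.2) are

$$h_l^{k+1}=w_l^k\gamma_l^{k+1}.\tag{5.6}$$

**Lemma 5.2.** *The iterates exist, are bounded, and satisfy $\mathcal E_k<E_*$. Moreover,*
$$D_k\ge d(\gamma^k,\gamma^{k+1})+\tfrac12\sum_lw_l^k\|\Delta_l^k\|^2.\tag{5.7}$$

**Proof.** Since $w$ is nonincreasing, $\psi(\sqrt x)$ is concave. As in Hunter and Li (2005), the convex function
$$F_k(\gamma)=\ell(\gamma)+\sum_l\big\{\psi(\|\gamma_l^k\|)+\tfrac12w_l^k(\|\gamma_l\|^2-\|\gamma^k_l\|^2)\big\}$$
therefore majorizes $F$, with equality at $\gamma^k$.

Suppose that $\mathcal E_k<E_*$ and $G_k\le G_0$, as is true for $k=0$. The convex set $\{F_k\le F(\gamma^k)\}$ contains $\gamma^k$, and $G\le G_0$ on it. By (3.1) and (5.4), $G>G_0$ wherever $\mathcal E=E_*$, provided $c$ is small. The set thus lies in $\{\mathcal E<E_*\}$. By Lemma 5.1 it is bounded, uniformly in $k$, so it contains a minimizer of $F_k$.

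By (5.6), the right side of (5.7) equals $F_k(\gamma^k)-F_k(\gamma^{k+1})$, which is at most $D_k$. ∎

**Lemma 5.3.** *With $Z_k=\sum_{l\in S}(\|h_l^{k+1}\|-2\lambda)_+^2$, we have $\mathcal E_k\le C(\nu+D_k+Z_k)$.*

**Proof.** Take $\gamma=\gamma^k$. Convexity, (5.3), (5.5), and (5.7) give
$$H\le\{\nabla\ell(\gamma^k)-\nabla\ell(\gamma^o)\}^\top v\le-v^\top h^{k+1}+(2D_k)^{1/2}\|Uv\|+3c\mathcal E_k/\kappa.$$

Put $W=\sum_{l\notin S}w_l^k\|v_l\|^2$, so that $W\ge Q_0-\nu$ by (5.1). From (5.6) and (5.7),
$$\sum_{l\notin S}v_l^\top h^{k+1}_l\ge W-(2D_kW)^{1/2}\ge W/2-D_k.$$

For $l\in S\setminus V$ we have $w_l^k=0$, and hence $h_l^{k+1}=0$. By (5.2),
$$\|h_S^{k+1}\|\le2\lambda|V|^{1/2}+Z_k^{1/2}\le2\nu^{1/2}+4\|v\|/b+Z_k^{1/2}.$$

Combining these bounds with (5.3) yields
$$\frac\kappa6\mathcal E_k\le H+\frac{Q_0}2\le\Big(\frac{3c}\kappa+\frac8{\kappa b}\Big)\mathcal E_k+\frac\nu2+D_k+C\{(\nu+D_k+Z_k)\mathcal E_k\}^{1/2}.$$
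Choose $b$ and $c$ so that the coefficient in parentheses is at most $\kappa/12$. The result follows. ∎

**Lemma 5.4.** *Assume (B4), and let $c_1=\kappa/(128\phi)$. If $\mathcal E(\gamma)\le c_1\lambda^2$, then $\|\gamma_l\|>a\lambda$ for $l\in S$, while $\|\gamma_l\|\le\lambda$ and $\|\nabla_l\ell(\gamma)\|\le\lambda/4$ for $l\notin S$.*

**Proof.** By (5.3), $\|v\|\le\lambda/8$. By (5.5) and (B3), $\|\nabla_l\ell(\gamma)\|\le c\lambda+(2\phi H)^{1/2}\le\lambda/4$ when $c\le1/8$. ∎

**Proof of Theorems 3.3 and 4.1.** We have $w(t)\le\min(1/\delta,\lambda/t)$. If $\|h_l^{j+1}\|>2\lambda$, then (5.6) gives
$$w_l^{j+1}\le\lambda/\|\gamma_l^{j+1}\|<w_l^j/2.$$
Since $w_l^k\le2^T$, for every $l$ there is a $j\in\{k,\ldots,k+T\}$ such that either $\|h_l^{j+1}\|\le2\lambda$ or $w_l^j\le1$. In the second case,
$$\|h_l^{j+1}\|\le w_l^j\|\gamma_l^j\|+w_l^j\|\Delta_l^j\|\le\lambda+(w_l^j)^{1/2}\|\Delta_l^j\|.$$
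In both cases,
$$(\|h_l^{k+1}\|-2\lambda)_+\le\sum_{j=k+1}^{k+T}\|h_l^{j+1}-h_l^j\|+\max_{k\le j\le k+T}(w_l^j)^{1/2}\|\Delta_l^j\|.$$

By (B1), (5.5), and (5.7), $\|h_S^{j+1}-h_S^j\|^2\le2\phi D_j$. Squaring and summing over $l\in S$, we obtain
$$Z_k\le8\phi T(G_k-G_{k+T+1}).$$

Lemma 5.3 and (5.4) now give $G_k\le C_1\nu+C_1T(G_k-G_{k+T+1})$ for a constant $C_1>1$. Equivalently,
$$G_{k+T+1}-C_1\nu\le\Big(1-\frac1{C_1T}\Big)(G_k-C_1\nu).$$
Iterating, and using (5.3), (5.4), and the monotonicity of $G_k$, proves (a).

Under (B4), $\nu\le c\lambda^2$. For small $c$, part (a) gives $\mathcal E_k\le c_1\lambda^2$ for all $k\ge CT^2\log(2+\mathcal E_0/\lambda^2)$. For these $k$, Lemma 5.4 and (5.6) give
$$\|\gamma_l^{k+1}\|\le(\|\gamma_l^k\|+\delta\lambda)/4,\qquad l\notin S.\tag{5.8}$$
After $T$ more steps, these blocks have norm at most $4^{-T}\lambda+\delta\lambda/3<\delta\lambda$, and they remain so. The blocks in $S$ exceed $a\lambda$ and have weight zero. Thus $\hat\gamma^k$ minimizes $\ell$ on $S$, and by (5.3) it equals $\gamma^o$. This proves (b).

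For (c), note that (B3) holds at each $\lambda_j$ and that $\mathcal E$ is nondecreasing in $\lambda$. Let $x_j\lambda_j^2$ be the value of $\mathcal E$ at the start of stage $j$. By (3.2), $x_0\le4$. As long as (3.1) holds, part (a) and the choice of $\tau$ give $x_{j+1}\le x_j/2+Cs$. By induction $x_j\le4+2Cs$, so (3.1) holds at every stage if $C_0$ is large. Applying (b) to the last stage completes the proof. ∎

**Proof of Theorem 3.1.** By (B2), $U_\Lambda$ has full column rank whenever $|\Lambda|<\kappa m$. An iterate with $\mathcal E\le E_*$ has at most $\kappa m/4$ blocks of norm above $\lambda$. The columns of those blocks, together with those of any one further block, therefore have full column rank.

*Step 1: no block vanishes.* Write $y=\sigma u$ with $\sigma=\|y\|$, and let $\Pi_\Lambda$ be the projection onto the columns of $U_\Lambda$. Let $\mathbb F_0$ be the countable field generated by $a$, $\lambda$, and the entries of $U,\Gamma,u$. Almost every $y$ has the following properties.

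1. Every block of $\Gamma u$ is nonzero.
2. $U_l^\top(I-\Pi_\Lambda)u\ne0$ whenever $l\notin\Lambda$ and $U_{\Lambda\cup\{l\}}$ has full column rank.
3. $\sigma$ is transcendental over $\mathbb F_0$.

Indeed, the first two exclude finitely many proper subspaces. The third excludes a Borel set that meets each ray in a countable set. By the partial regression formula, property 2 also implies that every block of $(U_\Lambda^\top U_\Lambda)^{-1}U_\Lambda^\top u$ is nonzero when $U_\Lambda$ has full column rank.

By property 3, $\mathbb F_0(\sigma)$ is a field of rational functions. It has the non-Archimedean absolute value $|f(\sigma)|_*=2^{-\operatorname{ord}_0f}$, where $\operatorname{ord}_0$ is the order of vanishing at zero. An absolute value extends to every algebraic extension (Lang (2002), Chapter XII). Extend this one to the field $\mathbb F$ of real numbers algebraic over $\mathbb F_0(\sigma)$.

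Call $x\in\mathbb F$ *infinitesimal* if $|x|_*<1$, and use the word entrywise for vectors and matrices. Infinitesimals are closed under sums, products, and multiplication by elements of $\mathbb F_0$. Nonzero elements of $\mathbb F_0$ have $|x|_*=1$. By Cramer's rule, a matrix that differs infinitesimally from $I$ has an inverse of the same kind.

We show by induction that every block has the form
$$\gamma_l^k=\alpha_l(g_l+o_l),\tag{5.9}$$
where $\alpha_l$ is a nonzero infinitesimal scalar, $g_l$ is a nonzero vector over $\mathbb F_0$, and $o_l$ is infinitesimal. For $k=0$ this is property 1, with $\alpha_l=\sigma$.

Suppose (5.9) holds, and put $t_l=\|\gamma_l^k\|\in\mathbb F$. The ratio $t_l^2/\alpha_l^2$ differs infinitesimally from $\|g_l\|^2\ne0$. Hence $|t_l|_*=|\alpha_l|_*$, and $t_l$ is a nonzero infinitesimal.

Let $\Lambda=\{l:w_l^k=0\}$. For $l\notin\Lambda$, the reciprocal weight $\theta_l=1/w_l^k$ equals either $t_l/\lambda$ or $(a-1)t_l/(a\lambda-t_l)$. In both cases it is a nonzero infinitesimal. By (5.6), the residual $e=y-U\gamma^{k+1}$ satisfies
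$$\Big\{I+(I-\Pi_\Lambda)\sum_{l\notin\Lambda}\theta_lU_lU_l^\top\Big\}e=\sigma(I-\Pi_\Lambda)u.$$
Writing $o$ for infinitesimal vectors, we get $e=\sigma\{(I-\Pi_\Lambda)u+o\}$. It follows that
$$\gamma_l^{k+1}=\theta_l\sigma\{U_l^\top(I-\Pi_\Lambda)u+o\}\quad(l\notin\Lambda),\qquad\gamma^{k+1}_\Lambda=\sigma\{(U_\Lambda^\top U_\Lambda)^{-1}U_\Lambda^\top u+o\}.$$
Lemma 5.2 supplies the rank conditions, so the leading vectors are nonzero by property 2. This proves (5.9) for $k+1$. In particular, no block is ever zero. The induction is unaffected if $\lambda$ is replaced at any step by some $\lambda_j\in\mathbb F_0$.

*Step 2: the iterates converge.* Here $C'$ may depend on the data but not on $k$. We use the coordinates $x_l=\gamma_l/\|\gamma_l\|^{1/2}$, a relative of the product parametrization of Hoff (2017). The function $f(x)=F(\gamma)$, with $\gamma_l=\|x_l\|x_l$, is continuously differentiable and semialgebraic.

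By (5.7), $\|U\Delta^k\|^2\le2D_k$. Blocks with $t_l\le\lambda$ have $w_l^k=\lambda/t_l\ge1$, and the remaining blocks have full column rank. Hence $\sum_l\|\Delta_l^k\|^2/t_l\le C'D_k$. Also $\|x_l^{k+1}-x_l^k\|\le2\|\Delta_l^k\|/t_l^{1/2}$.

Next, $\|\nabla_lf(x^k)\|\le2t_l^{1/2}\|\nabla_lF(\gamma^k)\|$, where
$$\nabla_lF(\gamma^k)=-U_l^\top U\Delta^k-w_l^k\Delta_l^k.$$
Since the $t_l$ are bounded and $t_lw_l^k\le\lambda$, we conclude that
$$\|x^{k+1}-x^k\|^2+\|\nabla f(x^k)\|^2\le C'D_k.\tag{5.10}$$

We now follow Absil, Mahony and Andrews (2005). Let $\bar x$ be a cluster point, so that $f_k=f(x^k)-f(\bar x)$ decreases to zero. If some $f_k=0$, the sequence is eventually constant by (5.10).

Otherwise we use the Łojasiewicz inequality for $C^1$ semialgebraic functions (Kurdyka (1998)). For some $\chi\in(0,1)$, it gives $|f(x)-f(\bar x)|^\chi\le C'\|\nabla f(x)\|$ in a neighborhood of $\bar x$. While $x^k$ is in that neighborhood, (5.10) gives
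$$\|x^{k+1}-x^k\|\le C'D_kf_k^{-\chi}\le C'(f_k^{1-\chi}-f_{k+1}^{1-\chi}).$$
Summing from an iterate close enough to $\bar x$ shows that the sequence stays in the neighborhood and has finite length.

*Step 3: the limit is $\gamma^o$.* By Step 2, $h^k$ has a limit $h^\infty$. By (5.6),
$$\|\gamma_l^{k+1}\|\ge\|\gamma_l^k\|\,\|h_l^{k+1}\|/\lambda.$$
The blocks are nonzero and bounded, so $\|h_l^\infty\|\le\lambda$ for every $l$. Thus $Z_k=0$ for large $k$, and $D_k\to0$. Under (B4), $\nu=0$, and Lemma 5.3 proves (a).

Condition (B4) was used only in the last sentence. Hence any stage $j<J$ that starts under (3.1) meets its stopping rule after finitely many steps. At that step, Lemma 5.3 gives $\mathcal E_k\le Cs\lambda_j^2$. By (5.4), the same bound holds for $\mathcal E_{k+1}$ with a larger $C$. So the next stage starts under (3.1) if $C_0$ is large. The first stage does so by (3.2), and (b) follows.

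For (c), choose $k_0$ in the last stage with $G_{k_0}\le c_1\lambda^2/4$. Take $\delta_0\le\lambda/(L\phi)$ smaller than every block norm up to step $k_0$, so that the cut-off has no effect until then.

While $\mathcal E\le c_1\lambda^2$, Lemma 5.4 shows that only blocks outside $S$ can be cut off. Shrinking them by a total norm $z\le L\delta_0$ changes $F$ by at most
$$\lambda z/4+\phi z^2/2-\lambda z\le0.$$
The connectedness argument of Lemma 5.2 thus applies to the deletions as well as to the steps on the surviving blocks. Hence $\mathcal E\le4G\le c_1\lambda^2$ from step $k_0$ on. By (5.8), every block outside $S$ is eventually deleted, and the next iterate is $\gamma^o$. ∎

**Proof of Theorem 3.2.** By scaling, take $\lambda=1$. Let $R=\lceil8/\varepsilon\rceil+4$, $s=3R+2$, and $S=\{1,\ldots,s\}$.

Choose $U_S$ so that $\Sigma=U_S^\top U_S$ is tridiagonal, with diagonal entries $1$ and adjacent entries $-1/4$. Its eigenvalues lie in $[1/2,3/2]$, and $\Sigma^{-1}$ has positive entries. Let $e_1$ be the first coordinate vector, and set
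$$\gamma_S^o=\alpha\Sigma^{-1}e_1,\qquad y=U_S\gamma_S^o,$$
with $\alpha>0$ chosen so that $\|y\|^2=m^{1+\varepsilon}$. Then $4\alpha\le m$ for large $m$. Condition (B3) is trivial, and (B4) holds for large $m$.

Let $u=y/\|y\|$. Take $z_1,\ldots,z_m$ orthogonal to the columns of $U_S$, with Gram matrix $I-\mathbf 1\mathbf 1^\top/m$. The irrelevant columns are the orthonormal vectors $U_{s+i}=m^{-1/2}u+z_i$. With $x=m^{-1/2}\sum_{l>s}v_l$,
$$\|Uv\|^2=\|U_Sv_S+xu\|^2+\sum_{l>s}v_l^2-x^2\ge\|v\|^2/4-2\|v\|_1^2/m.$$
This proves (a).

Consider a step with reciprocal weights $\theta_l$ on $S$, where $\theta_s\le1$, and a common reciprocal weight $\theta_*$ off $S$. The ridge start is such a step, with all of them equal to $1/\mu$. The solution is unique. Its irrelevant coefficients share a value $t=m^{-1/2}x$, where
$$x=\frac{\pi\|y\|}{\pi+1/\theta_*},\qquad\pi=\min_\xi\Big\{\|u-U_S\xi\|^2+\sum_{l\le s}\xi_l^2/\theta_l\Big\}.$$
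Since $\theta_s\le1$, we have $(\gamma_s^o/\|y\|)^2/3\le\pi\le1$, and the lower bound depends only on $s$. Hence, for large $m$,
$$t\ge m^{\varepsilon/4}\min(1,\theta_*).\tag{5.11}$$

The relevant coefficients solve $\{\Sigma+\operatorname{diag}(1/\theta_l)\}\gamma_S=(1-x/\|y\|)\alpha e_1$. Put $\gamma_0=4\alpha(1-x/\|y\|)\in[0,m]$. Backward elimination gives $\gamma_l=\gamma_{l-1}/(4q_l)$, where
$$q_s=1+1/\theta_s,\qquad q_l=1+1/\theta_l-1/(16q_{l+1})\ge1/2+1/\theta_l.$$
Therefore
$$0\le\gamma_l\le m\prod_{i\le l}\min(1,\theta_i/4).\tag{5.12}$$

A coefficient $t>0$ produces a reciprocal weight of at least $t+\delta$, with equality when $t\le1$. Write $\vartheta=\max(1/\mu,\delta)=m^{-N}$, where $N\ge1$, and put $n_0=\lceil N/2\rceil$. By (5.12), $\theta_l^0\le2\vartheta$ for $2\le l\le s$.

Suppose that $\theta_l^k\le2\vartheta$ for $j\le l\le s$. Induction with (5.12) shows that, for these $l$,
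$$\theta_l^{k+i}\le2\vartheta m^i\le2\vartheta^{1/2},\qquad0\le i<n_0.$$
One more use of (5.12) gives $\gamma_l^{k+n_0}\le m\vartheta^2\le\vartheta$ for $l\ge j+3$. So the supposition holds with $(k+n_0,j+3)$ in place of $(k,j)$. It follows that $\theta_s^k\le1$ for all $k\le Rn_0$.

During these steps (5.11) applies, and $\theta_*^0\ge\vartheta$. The irrelevant coefficients thus exceed $a$ by step $\lceil4N/\varepsilon\rceil+1\le Rn_0$. Once their weights vanish, the next iterate is the vector $\gamma^\dagger$ with $\gamma^\dagger_S=0$ and $\gamma_l^\dagger=m^{\varepsilon/2}$ for $l>s$. It fits $y$ exactly and is a fixed point, which proves (b).

Near $\gamma^\dagger$,
$$F(\gamma)-F(\gamma^\dagger)=\tfrac12\|U(\gamma-\gamma^\dagger)\|^2+\sum_{l\in S}\psi(|\gamma_l|),$$
so $\gamma^\dagger$ is a strict local minimizer. Fix a small sphere around it. The finitely many steps that first lead to $\gamma^\dagger$ have finite weights and nonsingular normal equations, so they depend continuously on the response. For nearby responses, some iterate is thus inside the sphere, with a value of $F$ below the minimum on the sphere. By the connectedness argument of Lemma 5.2, all later iterates stay inside. ∎

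**Proof of Theorem 3.4.** We verify (B1)–(B4). Note that $\|B_l(t)\|\le A$ for all $t$, and hence $K\le|\mathcal T|A^2$.

The matrix $U_S^\top U_S$ is a sum of $n$ independent positive semidefinite matrices of norm at most $R_0=2sM^2A^2/n$. Its mean has bounded norm by (A1) and (A2). If $\phi$ is at least $e^2$ times that bound, the matrix Chernoff inequality (Tropp (2012)) gives
$$P(\|U_S\|^2>\phi)\le sKe^{-\phi/R_0}\to0.$$
The same inequality for single blocks, with a union bound over $l$, completes the verification of (B1).

For (B2) we use the following case of Theorem 1 of Srebro, Sridharan and Tewari (2010). Suppose a class of functions is bounded by $M_0$ and has Rademacher complexity at most $\mathcal R$ on every sample of size $n$. Then, for an i.i.d. sample $\xi_1,\ldots,\xi_n$, with probability at least $1-e^{-x}$, every $f$ in the class satisfies
$$Ef^2\le\frac2n\sum_{i=1}^nf(\xi_i)^2+C\Big(\mathcal R^2\log^3n+\frac{M_0^2x}n\Big).$$

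Take $f_v(t,\mathbf X)=\sum_lX_lB_l(t)^\top v_l$ with $\|v\|_1\le1$, so that $M_0=MA$. The Rademacher supremum is the largest of the $L$ norms $\|n^{-1}\sum_i\pm X_{il}B_l(t_i)\|$. Each has mean at most $MAn^{-1/2}$. The bounded differences inequality then gives $\mathcal R\le CA\{\log(2L)/n\}^{1/2}$.

Any fixed choice of one visit per subject gives an i.i.d. sample. The quantity $\|Uv\|^2$ is the average of $2n^{-1}\sum_if_v(\xi_i)^2$ over all such choices. Integrating the tail bound and applying Jensen's inequality, we get
$$E\sup_{\|v\|_1\le1}(Ef_v^2-\|Uv\|^2)_+\le C\omega.$$
By (A1) and (A2), $Ef_v^2\ge4\kappa\|v\|^2$ for a constant $\kappa$. By homogeneity, (B2) holds with $1/m=O_p(\omega)$. In particular, $m\ge C_0s$ with probability tending to one.

Let $B_l^\top\gamma_l^*$ be a best uniform approximation to $\beta_l$ in $\mathbb G_l$. Write $y=U\gamma^*+\eta+\zeta$, where $\eta$ is the approximation error and $\zeta$ is the scaled noise. By (A2), $E\|\eta\|^2\le Cs\rho^2$, so $\|\eta\|=o_p(\lambda)$.

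Condition on the times and covariates. For a fixed vector $u$, the contribution of subject $i$ to $u^\top\zeta$ has sub-Gaussian norm at most
$$C(nn_i)^{-1/2}\sum_j|u_{ij}|\le Cn^{-1/2}\Big(\sum_ju_{ij}^2\Big)^{1/2},$$
whatever the within-subject dependence. Thus $u^\top\zeta$ is sub-Gaussian with variance proxy $C\|u\|^2/n$. By a net argument, any matrix $\Omega$ with at most $K$ rows and bounded norm satisfies
$$P\{\|\Omega\zeta\|^2>C(K+x)/n\}\le e^{-x}.$$

We have
$$\nabla_l\ell(\gamma^o)=-U_l^\top(I-\Pi_S)(\eta+\zeta),\qquad\gamma_S^o-\gamma_S^*=(U_S^\top U_S)^{-1}U_S^\top(\eta+\zeta).$$
These matrices have bounded norms under (B1) and (B2). Taking $x=\log(nL)$ shows that, with probability tending to one,
$$\max_l\|\nabla_l\ell(\gamma^o)\|+\max_l\|\gamma_l^o-\gamma_l^*\|\le C'(r+\|\eta\|),$$
where $C'$ does not depend on the constant in the theorem. Since $\|\gamma_l^*\|\ge\|\beta_l\|-|\mathcal T|^{1/2}\rho$, (B3) and (B4) follow. The same representation gives $\|\gamma^o-\gamma^*\|^2=O_p(sK/n+s\rho^2)$, and hence the stated rate.

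Finally, $\|y\|^2=O_p(1+\sum_l\|\beta_l\|^2)=o_p(n)$ and $\lambda\ge n^{-1/2}$. So $J$ and $\log(2+\|y\|^2/\lambda^2)$ are $O(\log n)$ with probability tending to one. Part (a) follows from Theorem 3.3(c). Part (b) follows from Theorem 3.1(b), since $y$ has a density given $U$. Under the condition in (c), (3.2) implies (3.1) with probability tending to one, so Theorems 3.3(b) and 3.1(a) apply. ∎
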